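# Projection-Free Algorithms for Nonsmooth Saddle-Point Problems Need a $\sqrt{\epsilon}$ Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonsmooth convex-concave saddle-point problems can be solved to accuracy $\epsilon$ with $O(\epsilon^{-2})$ stochastic subgradients and linear minimizations, provided that subgradients are available on a ball enclosing the feasible set. We ask how much of this room is needed. When stochastic subgradients are available only within distance $\delta$ of the feasible set, we prove that the dimension-free oracle complexity is
$$\Theta\big(\epsilon^{-2}+\min\{(\epsilon\delta)^{-4/3},\ \epsilon^{-4}\}\big).$$
The complexity $O(\epsilon^{-2})$ is therefore attainable if and only if $\delta=\Omega(\sqrt\epsilon)$, and this threshold is the same for exact subgradients. For convex minimization, a margin of order $\epsilon$ suffices. The upper bound rests on a reduction to online linear optimization that pulls the queries toward their running average and extrapolates the subgradients away from theirs. The lower bounds hold for all randomized algorithms, even if projection onto the dual domain is free.

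## 1 Introduction

Projection-free methods access a feasible set through a linear minimization oracle (LMO). For nonsmooth convex minimization, $O(\epsilon^{-2})$ LMO calls and subgradients suffice [3, 4, 18]. Giang-Tran and Shafiee [8] recently obtained the same complexity for the stochastic convex-concave problem
$$\min_{x\in\mathcal X}\ \max_{y\in\mathcal Y}\ f(x,y).\tag{1}$$
All of these methods evaluate subgradients at infeasible points, which range over a simple enclosing set. That set can be much larger than the feasible set. For instance, [8] encloses the unit nuclear-norm ball in the unit Frobenius ball, which for $n\times n$ matrices contains points at distance $1-n^{-1/2}$ from it. A payoff function need not be defined, convex-concave or Lipschitz so far away.

This paper asks how thin the enclosing set can be, and whether a game needs more room than a minimization problem. We allow subgradient queries only within a *margin* $\delta$ of the feasible sets and count the calls to both oracles. With the diameter and the second moment of the subgradients normalized to one, the answer is as follows.

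| Margin | $\delta\le\epsilon^2$ | $\epsilon^2\le\delta\le\sqrt\epsilon$ | $\delta\ge\sqrt\epsilon$ |
|---|---|---|---|
| Complexity of (1) | $\Theta(\epsilon^{-4})$ | $\Theta((\epsilon\delta)^{-4/3})$ | $\Theta(\epsilon^{-2})$ |

### 1.1 Contributions

⋄ We give an algorithm with complexity $O(\epsilon^{-2}+(\epsilon\delta)^{-4/3})$ for $\delta\gtrsim\epsilon^2$. It retains the complexity of [8] while reducing the margin from a constant to $\sqrt\epsilon$.

⋄ We prove matching lower bounds without span or convex-hull restrictions. More generally, we determine the minimax gap, up to absolute constants, for every margin, every subgradient budget $Q$ and every LMO budget $N\ge Q$.

⋄ We separate games from minimization. At margin $\delta=\epsilon$, stochastic convex minimization costs $O(\epsilon^{-2})$ calls, whereas (1) costs $\Theta(\epsilon^{-8/3})$. Even with exact subgradients, (1) costs $\Omega(\epsilon^{-12/5})$.

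### 1.2 Related Works

**Subgradients Outside the Feasible Set.** Thekumparampil et al. [18] use subgradients on an enclosing ball. They also analyze the $O(\epsilon^{-4})$ feasible method that approximates each projection by Frank-Wolfe steps. Asgari and Neely [3, 4] introduced the variable splitting on which both [8] and our algorithm are built, and asked whether infeasible queries can be avoided. Halbey, Welzel and Pokutta [9] compare feasible and unrestricted queries for minimization in fixed dimension. Their bounds grow with the dimension, and ours do not. None of these works determines the dependence on the margin.

**Queries at Averaged Points.** For minimization, one may query at the running average of an online learner [5], or between that average and the current iterate [6]. These reductions telescope function values, which is not possible for a general monotone operator. We keep the interpolated query of [6] and change the feedback. We also use the infeasible projections of Garber and Kretzu [7], the accuracy certificates of Nemirovski, Onn and Rothblum [14], and a midpoint reset similar to Lookahead [21].

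**Lower Bound Complexities.** The $\Omega(\epsilon^{-2})$ bounds for the two oracles are classical [12, 15]. Aggarwal [1], Sinha [17] and Weibel et al. [19] proved $\Omega(T^{3/4})$ regret bounds for feasible online learning with an LMO. Our hard set shares two features with their constructions. Each vertex is a walk plus a private coordinate [19], and each of $K$ stages costs $K$ new vertices [1]. An online adversary can withhold future losses, whereas here one fixed payoff must limit what infeasible queries reveal. We hide directions by randomization as in [20], and slow their discovery by Bernoulli noise as in [2].

### 1.3 Notation and Outline

Norms are Euclidean and $\mathbb B$ is the unit ball. For a compact convex set $\mathcal U$, we write $\mathcal U^\delta=\mathcal U+\delta\mathbb B$. The point $\mathrm{LMO}_{\mathcal U}(g)$ minimizes $\langle g,\cdot\rangle$ over $\mathcal U$, and $\mathrm{PO}_{\mathcal U}$ is the projection. We set $\mathcal Z=\mathcal X\times\mathcal Y$, and an LMO call means a call to $\mathrm{LMO}_{\mathcal Z}$. The point mass at $z$ is $[z]$. All hidden constants are absolute.

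Section 2 describes the algorithms, Section 3 states their guarantees, and Section 4 gives the lower bounds. Appendix A contains the proofs.

## 2 Proposed Algorithms

Fix a margin $\delta\ge0$.

**Assumption 1.** The sets $\mathcal X$ and $\mathcal Y$ are compact and convex, and $\mathcal Z$ has diameter at most $1$. The function $f$ is convex-concave on $\mathcal X^\delta\times\mathcal Y^\delta$.

**Assumption 2.** At $z=(x,y)\in\mathcal X^\delta\times\mathcal Y^\delta$, the oracle returns a fresh sample $\mathcal O_f(z)$ from a distribution depending only on $z$, with
$$F(z):=\mathbb E\,\mathcal O_f(z)\in\partial_xf(x,y)\times\partial_y(-f)(x,y),\qquad \mathbb E\|\mathcal O_f(z)\|^2\le1 .$$
The oracle is *exact* if $\mathcal O_f=F$.

For diameter $D$ and second moment $G^2$, replace $(\epsilon,\delta)$ by $(\epsilon/(GD),\delta/D)$ throughout. As in [8], we measure accuracy by the strong saddle gap, which is the expectation of
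$$\mathrm{Gap}(x,y)=\max_{y'\in\mathcal Y}f(x,y')-\min_{x'\in\mathcal X}f(x',y).$$

**The reduction.** Let $\mu$ be a finitely supported probability measure on $\mathcal Z^\delta$ with mean $\bar z$. Define
$$E_\mu(u)=\int\langle F(z),z-u\rangle\,d\mu(z),\qquad C_\mu=E_\mu(\bar z)=\frac12\iint\langle F(z)-F(z'),z-z'\rangle\,d\mu(z)\,d\mu(z').$$
Since $F$ is monotone, $C_\mu\ge0$. For $k\ge1$, our potential is
$$\Psi_k(\mu,u)=E_\mu(u)+(k-1)C_\mu,\qquad \Psi_k(\mu)=\max_{u\in\mathcal Z}\Psi_k(\mu,u).$$
For $z=(x,y)$ and $u=(x',y')$, the subgradient inequalities give $\langle F(z),z-u\rangle\ge f(x,y')-f(x',y)$. Jensen's inequality then yields
$$\mathrm{Gap}(\bar z)\le\Psi_k(\mu).\tag{2}$$

**Proposition 1.** *Suppose Assumptions 1 and 2 hold. Let $t\ge k\ge1$, and let $w$ be a point such that $z=\bar z+(w-\bar z)/k$ lies in $\mathcal Z^\delta$. Set*
$$\widetilde F=kF(z)-(k-1)\int F\,d\mu,\qquad \mu^+=\Big(1-\frac k{t+1}\Big)\mu+\frac k{t+1}[z].$$
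*Then $\mu^+$ has mean $(t\bar z+w)/(t+1)$, and for every $u$,*
$$(t+1)\Psi_k(\mu^+,u)-t\,\Psi_k(\mu,u)\le\langle\widetilde F,w-u\rangle.\tag{3}$$

The right side of (3) is the one-step regret of a learner that plays $w$ and receives $\widetilde F$. The query $z$ inherits only a fraction $1/k$ of the infeasibility of $w$. In return, the feedback is up to $2k$ times larger.

**The learner.** We keep the learner near $\mathcal Z$ with an infeasible projection $\mathrm{AP}_\rho$, constructed in Lemma A.1. For $\rho\in(0,1]$ it uses $O(\rho^{-2})$ LMO calls and satisfies
$$\mathrm{AP}_\rho(c)\in\mathcal Z^\rho,\qquad\|\mathrm{AP}_\rho(c)-u\|\le\|c-u\|\quad\text{for all }u\in\mathcal Z.\tag{4}$$
We call it only when the learner has moved more than $\rho$ from a stored center.

> **Algorithm 1** `Epoch`
>
> **Input:** a measure $\mu$, a point $\bar s\in\mathcal Z$, and parameters $k,n,\epsilon,\rho$.
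>
> **Initialize:** $\mu_n=\mu$, $\ v_n=c_n=\bar s_n=\bar s$, $\ \lambda_n=0$, $\ \eta=1/(n\epsilon)$.
>
> **For** $t=n,\dots,16n-1$, with $\bar z_t$ the mean of $\mu_t$:
>
> 1. Set $s_t=\mathrm{LMO}_{\mathcal Z}(-\lambda_t)$.
> 2. Set $\lambda_{t+1}=\mathrm{PO}_{2k\mathbb B}\big(\lambda_t+\epsilon(v_t-s_t)\big)$ and $w_t=s_t+(\lambda_{t+1}-\lambda_t)/\epsilon$.
> 3. Set $z_t=\bar z_t+(w_t-\bar z_t)/k$. Draw $z_t'\sim\mu_t$ and set $g_t=k\,\mathcal O_f(z_t)-(k-1)\,\mathcal O_f(z_t')$.
> 4. Set $v'=v_t-\eta(g_t+\lambda_t)$. If $\|v'-c_t\|\le\rho$, set $(v_{t+1},c_{t+1})=(v',c_t)$. Otherwise *reset* by setting $v_{t+1}=c_{t+1}=\mathrm{AP}_\rho\big((v'+c_t)/2\big)$.
> 5. Set $\mu_{t+1}=\big(1-\frac k{t+1}\big)\mu_t+\frac k{t+1}[z_t]$ and $\bar s_{t+1}=\frac{t\bar s_t+s_t}{t+1}$.
>
> **Output:** $\mu_{16n}$ and $\bar s_{16n}$.

The next proposition controls the margin, the potential and the number of resets together.

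**Proposition 2.** *Suppose Assumptions 1 and 2 hold and $\mu$ is supported on $\mathcal Z^\delta$. Let*
$$k\ge1,\qquad n\ge\max\{k,\ k^2/\epsilon^2\},\qquad 0<\rho\le\min\{1,\ k\delta/16\},\qquad 9\epsilon\le k^2\delta .$$
*Suppose also that $\|\bar z_n-\bar s_n\|\le\beta$ and $2k/(n\epsilon)\le\beta$ for some $\beta\le\min\{\epsilon,\delta/4\}$.*

*(i) All queries of Algorithm 1 lie in $\mathcal Z^\delta$, and $\|\bar z_t-\bar s_t\|\le2n\beta/t$ for $n\le t\le16n$.*

*(ii) We have $\Psi_k(\mu_{16n})\ge-\epsilon$, and the number $J$ of resets satisfies*
$$16\,\mathbb E\,\Psi_k(\mu_{16n})+\frac{\epsilon\rho^2}4\,\mathbb EJ\le\Psi_k(\mu)+200\epsilon.\tag{5}$$

> **Algorithm 2** `Thin-Margin LMO-LMO`
>
> **Input:** $k\ge1$ and $\epsilon\in(0,1]$.
>
> **Initialize:** $\bar s=\mathrm{LMO}_{\mathcal Z}(0)$, $\ \mu=[\bar s]$, $\ I=\lfloor\log_4(1/\epsilon)\rfloor$.
>
> **For** $i=I,I-1,\dots,0$, update $(\mu,\bar s)$ by Algorithm 1 with
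> $$k_i=2^ik,\qquad n_i=\lceil2^{1-i}k^2/\epsilon^2\rceil,\qquad\epsilon_i=4^i\epsilon,\qquad\rho_i=\min\{1,k_i\delta/16\}.$$
>
> **Output:** $\bar s$.

## 3 Convergence Guarantees

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, $k\ge1$ and $0<\epsilon\le\min\{1,k\delta/9\}$. Then Algorithm 2 queries only in $\mathcal Z^\delta$ and returns $\bar s\in\mathcal Z$ with $\mathbb E\,\mathrm{Gap}(\bar s)\le22\epsilon$. It makes $O(k^2/\epsilon^2)$ subgradient calls, and its expected number of LMO calls is*
$$O\big(k^2/\epsilon^2+(k\delta)^{-4}\big).$$

For $\delta\gtrsim\epsilon^2$, the choice $k\asymp\max\{1,(\epsilon/\delta^2)^{1/3}\}$ gives $O(\epsilon^{-2}+(\epsilon\delta)^{-4/3})$ calls. By comparison, applying an infeasible projection after every subgradient step gives the bound $O(\epsilon^{-2}\delta^{-2})$ for $\delta\le1$. At $\delta=\sqrt\epsilon$ these two bounds are $\epsilon^{-2}$ and $\epsilon^{-3}$.

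Unlike the methods of [8], Algorithm 2 is neither single-loop nor anytime, and it stores its query points. Its LMO count is random. Stopping at a constant multiple of the stated bound gives a fixed budget and a constant-probability guarantee.

We record two routine companions to Theorem 1. The first is the feasible baseline of [18], applied to (1). The second follows by giving our learner the feedback used in [5].

**Proposition 3.** *Suppose Assumptions 1 and 2 hold.*

*(i) For every $\delta\ge0$ and $n\geq1$, expected gap $3/\sqrt n$ is attainable with $n$ subgradient calls and $O(n^2)$ LMO calls.*

*(ii) If $\mathcal Y$ is a singleton, $\epsilon\le1$ and $\delta\ge2\epsilon$, then expected gap $O(\epsilon)$ is attainable with $O(\epsilon^{-2})$ expected calls to both oracles.*

## 4 Lower Bounds

An algorithm is any measurable randomized rule that knows the dimensions and $\delta$, calls the oracles adaptively, and outputs a point. It may ask for a subgradient anywhere. A query outside $\mathcal X^\delta\times\mathcal Y^\delta$ is counted and answered by "rejected". An output outside $\mathcal Z$ has infinite gap.

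Let $\mathcal R(Q,N,\delta)$ be the minimax expected gap over all finite-dimensional instances satisfying Assumptions 1 and 2. The algorithms may make at most $Q$ subgradient calls and $N$ LMO calls in expectation on each instance. Define $\mathcal R_{\rm ex}$ in the same way for exact oracles.

**Theorem 2.** *For all integers $Q,N\ge1$ and all $\delta\ge0$,*
$$\mathcal R(Q,N,\delta)\gtrsim\frac1{\sqrt Q}+\min\Big\{\frac1{N^{1/4}},\ \frac1{\delta N^{1/4}\sqrt Q}\Big\},$$
$$\mathcal R_{\rm ex}(Q,N,\delta)\gtrsim\frac1{\sqrt Q}+\min\Big\{\frac1{N^{1/4}},\ \frac1{\sqrt{\delta N^{1/4}Q}}\Big\}.$$
*Both bounds hold when $\mathcal Y$ is the nonnegative part of a Euclidean ball and is known to the algorithm.*

The theorem therefore covers the LMO-PO configuration of [8] and, after exchanging the players, the PO-LMO configuration.

In the hard instance, the dual player must discover a long list of hidden coordinates in order. The list is divided by $K\asymp\sqrt N$ gates, and opening a gate costs the primal player $K$ LMO calls. The margin lets a query pass only a fraction $1/k\asymp\delta\sqrt K$ of the way through a closed gate. This slows discovery by a factor of order $k$ for exact subgradients and $k^2$ for stochastic ones.

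Combining the upper and lower bounds gives the main result.

**Theorem 3.** *For all integers $N\ge Q\ge1$ and all $\delta\ge0$,*
$$\mathcal R(Q,N,\delta)\asymp\frac1{\sqrt Q}+\frac1{N^{1/4}}\min\Big\{1,\frac1{\delta\sqrt Q}\Big\}.$$
*For $\epsilon$ below an absolute constant, the total expected number of calls needed for expected gap $\epsilon$ is therefore*
$$\Theta\big(\epsilon^{-2}+\min\{(\epsilon\delta)^{-4/3},\epsilon^{-4}\}\big).$$
*For exact oracles it is $\Omega(\epsilon^{-2}+\min\{\epsilon^{-8/5}\delta^{-4/5},\epsilon^{-4}\})$. In both models, $O(\epsilon^{-2})$ calls suffice if and only if $\delta=\Omega(\sqrt\epsilon)$.*

We do not determine the exact-oracle complexity for $\epsilon^3\ll\delta\ll\sqrt\epsilon$, or the minimax gap for $N\ll Q$. The hard instances have very large dimension, which we have not tried to reduce.

## A Proofs

### A.1 Proof of Proposition 1

Extrapolated operator values also appear in optimistic methods [11, 16], where Lipschitz continuity controls them. The argument here uses only monotonicity.

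Write $\bar F=\int F\,d\mu$ and $B=\langle F(z)-\bar F,z-\bar z\rangle$. We have $\widetilde F=\bar F+k(F(z)-\bar F)$ and $w=\bar z+k(z-\bar z)$. The second identity gives the claim about the mean. Expanding the product gives
$$\langle\widetilde F,w-u\rangle=k\langle F(z),z-u\rangle-(k-1)\langle\bar F,\bar z-u\rangle+k(k-1)B .$$
By definition,
$$\langle\bar F,\bar z-u\rangle=E_\mu(u)-C_\mu,\qquad(t+1)E_{\mu^+}(u)=(t+1-k)E_\mu(u)+k\langle F(z),z-u\rangle .$$
Hence
$$\langle\widetilde F,w-u\rangle=(t+1)E_{\mu^+}(u)-tE_\mu(u)+(k-1)(C_\mu+kB).\tag{A.1}$$

Let $\alpha=k/(t+1)<1$. The formula for the covariance of a mixture gives $C_{\mu^+}=(1-\alpha)(C_\mu+\alpha B)$. Since $C_{\mu^+}\ge0$, it follows that $C_{\mu^+}\le C_\mu+\alpha B$. Equivalently,
$$C_\mu+kB\ge(t+1)C_{\mu^+}-tC_\mu .$$
Substituting this into (A.1) proves (3). ∎

### A.2 Proof of Proposition 2

The following lemma is a variant of the construction in [7].

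**Lemma A.1.** *Given a point $c$ and $\rho\in(0,1]$, $O(\rho^{-2})$ LMO calls suffice to find $\hat c\in\mathcal Z$ with*
$$\langle c-\hat c,u-\hat c\rangle\le\rho^2\quad\text{for all }u\in\mathcal Z.\tag{A.2}$$
*The projection $\mathrm{AP}_\rho(c)$ of $c$ onto $\hat c+\rho\mathbb B$ satisfies (4).*

*Proof.* For a $1$-smooth convex function on a set of diameter at most $1$, one of the first $m\ge2$ Frank-Wolfe iterates has Frank-Wolfe gap at most $27/(4(m+2))$ [10, Theorem 2]. Applying this to $\frac12\|\cdot-c\|^2$ gives (A.2).

If $\|c-\hat c\|\le\rho$, then (4) is immediate. Otherwise let $\omega=(c-\hat c)/\|c-\hat c\|$. By (A.2), the halfspace $\{u:\langle\omega,u-\hat c\rangle\le\rho\}$ contains $\mathcal Z$. The point $\mathrm{AP}_\rho(c)=\hat c+\rho\omega$ is the projection of $c$ onto this halfspace, which proves (4). ∎

*Proof of Proposition 2(i).* Step 4 maintains $c_t\in\mathcal Z^\rho$ and $\|v_t-c_t\|\le\rho$, so $v_t\in\mathcal Z^{2\rho}$. Since $s_t$ maximizes $\langle\lambda_t,\cdot\rangle$ over $\mathcal Z$ and $\|\lambda_t\|\le2k$,
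$$\|v_t-s_t\|\le3,\qquad\langle\lambda_t,v_t-s_t\rangle\le4k\rho .$$
Put $\Delta_t=v_t-w_t$, so that $\lambda_t+\epsilon(v_t-s_t)=\lambda_{t+1}+\epsilon\Delta_t$. If $\Delta_t\ne0$, then $\|\lambda_{t+1}\|=2k$ and $\Delta_t$ is a positive multiple of $\lambda_{t+1}$. Taking squared norms gives, in either case,
$$\|\lambda_{t+1}\|^2+4k\epsilon\|\Delta_t\|\le\|\lambda_t\|^2+2\epsilon\langle\lambda_t,v_t-s_t\rangle+9\epsilon^2.\tag{A.3}$$
When $\Delta_t\neq0$ we have $\|\lambda_{t+1}\|\ge\|\lambda_t\|$. Hence $\|\Delta_t\|\le2\rho+9\epsilon/(4k)$.

Steps 2, 3 and 5 give
$$t(\bar z_t-\bar s_t)=n(\bar z_n-\bar s_n)+\lambda_t/\epsilon,$$
so $\|\bar z_t-\bar s_t\|\le2n\beta/t$. Since $\bar s_t\in\mathcal Z$ and the distance to $\mathcal Z$ is convex,
$$\operatorname{dist}(z_t,\mathcal Z)\le2\beta+\frac1k\Big(4\rho+\frac{9\epsilon}{4k}\Big)\le\frac\delta2+\frac\delta4+\frac\delta4=\delta .$$
By induction every $\mu_t$ is supported on $\mathcal Z^\delta$, so $z_t'\in\mathcal Z^\delta$ as well. ∎

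*Proof of Proposition 2(ii).* Let $\widetilde F_t=kF(z_t)-(k-1)\int F\,d\mu_t$. Conditionally on the earlier iterations, $g_t$ has mean $\widetilde F_t$ and second moment at most $4k^2$. In particular $\|\widetilde F_t\|\le2k$.

Fix $u\in\mathcal Z$. Using $\langle\lambda_t,s_t-u\rangle\ge0$ and then (A.3), we obtain
$$\begin{aligned}\langle\widetilde F_t,w_t-u\rangle&\le\langle\widetilde F_t+\lambda_t,v_t-u\rangle-\langle\lambda_t,v_t-s_t\rangle+2k\|\Delta_t\|\\&\le\langle\widetilde F_t+\lambda_t,v_t-u\rangle+\frac{\|\lambda_t\|^2-\|\lambda_{t+1}\|^2}{2\epsilon}+\frac{9\epsilon}2.\end{aligned}\tag{A.4}$$

Let $V_t=\|v_t-u\|^2+\|c_t-u\|^2$, so that $V_n\le2$. The parallelogram identity reads
$$2\big\|\tfrac{v'+c_t}2-u\big\|^2=\|v'-u\|^2+\|c_t-u\|^2-\tfrac12\|v'-c_t\|^2 .$$
Together with (4), it gives
$$V_{t+1}\le V_t-2\eta\langle g_t+\lambda_t,v_t-u\rangle+\eta^2\|g_t+\lambda_t\|^2-\tfrac{\rho^2}2\mathbf 1\{\text{reset at }t\}.\tag{A.5}$$

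Set $\xi_t=\widetilde F_t-g_t$. Sum (3), (A.4) and (A.5) over the $15n$ iterations, the last divided by $2\eta$. Maximizing over $u$ and using $\|v_n-u\|\le1$ yields
$$\begin{aligned}16n\Psi_k(\mu_{16n})+\frac{\rho^2J}{4\eta}\le{}&n\Psi_k(\mu)+\frac1\eta+68n\epsilon+\frac\eta2\sum_t\|g_t+\lambda_t\|^2\\&+\sum_t\langle\xi_t,v_t-v_n\rangle+\Big\|\sum_t\xi_t\Big\| .\end{aligned}$$
Here $1/\eta=n\epsilon$. Since $\mathbb E\|g_t+\lambda_t\|^2\le16k^2$ and $k^2\le n\epsilon^2$, the term with the squared norms has expectation at most $120n\epsilon$. The $\xi_t$ are martingale differences. The next term therefore has mean zero, and the last has expectation at most $2k\sqrt{15n}\le8n\epsilon$. Dividing by $n$ proves (5).

Finally, $\|F\|\le1$ and part (i) give
$$\Psi_k(\mu_{16n})\ge E_{\mu_{16n}}(\bar s_{16n})\ge C_{\mu_{16n}}-\|\bar z_{16n}-\bar s_{16n}\|\ge-\epsilon.\qquad∎$$

### A.3 Proof of Theorem 1

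Take $\beta=\epsilon/k\le\min\{\epsilon,\delta/9\}$. For $0\le i\le I$, we have $4^i\epsilon\le1$, and the parameters satisfy
$$n_i\ge k_i,\qquad n_i\ge k_i^2/\epsilon_i^2,\qquad\frac{2k_i}{n_i\epsilon_i}\le\beta,\qquad9\epsilon_i\le4^ik\delta\le k_i^2\delta .$$
The condition $\|\bar z-\bar s\|\le\beta$ holds initially and is preserved by Proposition 2(i). Thus Proposition 2 applies to every epoch.

We claim that $\mathbb E\Psi_{k_i}(\mu)\le80\epsilon_i$ at the start of epoch $i$. For $i=I$, the measure is a point mass, so $\Psi_{k_I}(\mu)\le1\le4\epsilon_I$. If the claim holds for $i$, then (5) bounds the expected potential at the end of that epoch by $20\epsilon_i=80\epsilon_{i-1}$. Since $\Psi_k$ is nondecreasing in $k$, the claim follows for $i-1$.

After epoch $0$, inequality (2) gives $\mathbb E\,\mathrm{Gap}(\bar z)\le20\epsilon$. The function $f$ is $1$-Lipschitz in each variable because $\|F\|\le1$. Hence $\mathbb E\,\mathrm{Gap}(\bar s)\le20\epsilon+2\beta\le22\epsilon$.

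The claim and Proposition 2(ii) also show that epoch $i$ has $O(\rho_i^{-2})$ expected resets. Each costs $O(\rho_i^{-2})$ LMO calls. The stated counts follow from
$$\sum_in_i=O(k^2/\epsilon^2),\qquad\sum_i\rho_i^{-4}=O\big(I+1+(k\delta)^{-4}\big).\qquad∎$$

### A.4 Proof of Proposition 3

(i) Let $\eta=\rho=n^{-1/2}$ and start at $z_1\in\mathcal Z$. Given $z_t$, let $z_{t+1}$ be the point $\hat c$ of Lemma A.1 for $c=z_t-\eta\,\mathcal O_f(z_t)$. By (A.2), $\|z_{t+1}-u\|^2\le\|c-u\|^2+2\rho^2$ for all $u\in\mathcal Z$. We sum as in the usual analysis of stochastic descent-ascent [13] and treat the noise as in Section A.2. For the average $\bar z$ of $z_1,\dots,z_n$, this gives
$$\mathbb E\,\mathrm{Gap}(\bar z)\le\frac1{2\eta n}+\frac\eta2+\frac{\rho^2}\eta+\frac1{\sqrt n}=\frac3{\sqrt n}.$$

(ii) Run Algorithm 2 with $k_i=\rho_i=1$ and $n_i=\lceil2^{1-i}/\epsilon^2\rceil$. Replace the feedback in Step 3 by $g_t=\mathcal O_f(\bar z_{t+1})$, where $\bar z_{t+1}=(t\bar z_t+w_t)/(t+1)$. With $\beta=\epsilon$, the bound $\|\bar z_t-\bar s_t\|\le2n\beta/t$ places every query in $\mathcal Z^{2\epsilon}$. Convexity gives the inequality of [5],
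$$(t+1)\big(f(\bar z_{t+1})-f(u)\big)-t\big(f(\bar z_t)-f(u)\big)\le\langle F(\bar z_{t+1}),w_t-u\rangle .$$
This replaces (3), with potential $f(\bar z)-\min_{\mathcal Z}f$. The potential is at most $1$ initially and at least $-\epsilon$ after each epoch. The conditions $\rho\le k\delta/16$ and $9\epsilon\le k^2\delta$ served only to locate $z_t$, which is no longer queried. The proofs of Proposition 2(ii) and Theorem 1 now apply as written. ∎

### A.5 Proof of Theorem 2

We construct instances of diameter at most $4$ with margin $\delta_0=4\delta$, and normalize at the end. Set
$$N'=16N,\qquad Q'=16Q,\qquad K=\lceil\sqrt{2N'}\rceil .$$
Let $k\ge1$ be an integer with
$$10k\sqrt K\,\delta_0\le1.\tag{A.6}$$
The case in which no such integer exists is treated last. Put $p=1$ for the exact oracle and $p=1/k$ for the stochastic oracle, and set
$$n=8k+\lceil192\,pQ'/K\rceil,\qquad L=n(K+1).$$
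Two large integers $M$ and $d$ are chosen in Lemma A.3.

**The sets.** Consider a rooted tree in which nodes of depth less than $K$ have $M$ children. Nodes of depth $K$ have $2K$ children, which are the leaves. Let $(e_a)$ be the standard basis indexed by the nodes. For a leaf $\ell$ with ancestors $\ell_1,\dots,\ell_K$ at depths $1,\dots,K$, define
$$\chi_\ell=e_\ell+K^{-1/2}\sum_{j=1}^Ke_{\ell_j},\qquad\text{so that }\|\chi_\ell\|=\sqrt2 .$$
Let $W$ be a matrix with $d$ rows and independent $\mathcal N(0,1/d)$ entries, and put
$$\mathcal X=\operatorname{conv}\{(\chi_\ell,W\chi_\ell):\ell\text{ a leaf}\},\qquad\mathcal Y=\{y\in\mathbb R_+^{L\times M}:\|y\|\le1\}.$$
We write primal points as $x=(x',x'')$. The LMO of $\mathcal X$ returns the first optimal vertex in a fixed order of the leaves. The LMO of $\mathcal Y$ is a fixed measurable rule. The product has diameter at most $4$ whenever
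$$\|W^\top W-I\|_{\rm op}\le\frac1{16k\sqrt K}.\tag{A.7}$$

For a node $a$ of depth between $1$ and $K$, and a set $S$ of at most $K$ leaves below $a$, let
$$h_{a,S}=\sqrt K\,e_a-\sum_{\ell\in S}e_\ell .$$
Then
$$\|h_{a,S}\|\le\sqrt{2K},\qquad\langle h_{a,S},\chi_\ell\rangle=\mathbf 1\{\ell\text{ is below }a\text{ and }\ell\notin S\}.\tag{A.8}$$

**The payoff.** Draw a uniform descending path $a_1,\dots,a_K$, with $a_j$ at depth $j$. Draw also uniform indices $b_1,\dots,b_L\in\{1,\dots,M\}$. The path, the indices and $W$ are independent. We call the $a_j$ and $b_i$ *secrets*, and assign *rank* $nj+1$ to $a_j$ and rank $i$ to $b_i$. Define the concave functions
$$P_j(x)=\frac1k+2\min_S\langle h_{a_j,S},x'\rangle,\qquad q_i(y)=\min\Big\{1,\ \sqrt L\,y_{i,b_i}+\frac i{4L}\Big\}.$$
By (A.6) and (A.8), $P_j\ge1/k-2\sqrt{2K}\delta_0\ge0$ on $\mathcal X^{\delta_0}$.

Let $\pi$ range over probability vectors in $[0,1/k]^L$, and let $\nu$ range over vectors in $\mathbb R^K_+$ with sum at most $2$. With the tails $\tau_j(\pi)=\sum_{i>nj}\pi_i$, define
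$$f(x,y)=\min_\pi\max_\nu\Big\{\sum_{i=1}^L\pi_iq_i(y)+\sum_{j=1}^K\nu_j\big(\tau_j(\pi)-P_j(x)\big)\Big\}.\tag{A.9}$$
The inner maximum equals
$$\sum_i\pi_iq_i(y)+2\max_j\big(\tau_j(\pi)-P_j(x)\big)_+ .\tag{A.10}$$
This expression is jointly convex in $(\pi,x)$ and concave in $y$. Hence $f$ is convex-concave on the whole space.

Let $y^\star$ have entries $L^{-1/2}$ at the positions $(i,b_i)$ and zeros elsewhere. Then $q_i(y^\star)=1$ for all $i$, so $f(\cdot,y^\star)\ge1$. Let $x^\star$ be the average of the $2K$ vertices below $a_K$. By (A.8), $P_j(x^\star)\ge1$ for all $j$, so the second term of (A.10) vanishes at $x^\star$. Taking $\pi$ uniform on the last $k$ indices gives
$$\mathrm{Gap}(x,y)\ge1-\max_{i>L-k}q_i(y).\tag{A.11}$$

**The oracles.** Let $(\pi,\nu)$ be a saddle point of the bilinear game in (A.9). Let $h_j$ be the first vector $h_{a_j,S}$, in a fixed order, that attains $P_j(x)$. Fixing $\nu$ or $\pi$ in (A.9) shows that for all $\tilde x$ and $\tilde y$,
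$$f(\tilde x,y)\ge f(x,y)-\sum_j\nu_j\big(P_j(\tilde x)-P_j(x)\big),$$
$$f(x,\tilde y)\le f(x,y)+\sum_i\pi_i\big(q_i(\tilde y)-q_i(y)\big).$$
A valid subgradient pair is therefore
$$g^{\rm x}=\Big(-2\sum_j\nu_jh_j,\ 0\Big),\qquad g^{\rm y}=-\sqrt L\sum_{i:\,q_i(y)<1}\pi_ie_{i,b_i}.\tag{A.12}$$

For $k\le r\le L$, the *$r$-truncated game* imposes $\pi_i=0$ for $i>r$ and $\nu_j=0$ for $nj\ge r$. It involves only secrets of rank at most $r$, and for $r=L$ it is the full game. Choose the least $r$ for which the minimum-norm saddle point $(\pi,\nu)$ of the $r$-truncated game is also a saddle point of the full game.

To each answer we attach a *label* and a *reach*, which are used only in the analysis.

- The **exact oracle** returns (A.12). Its label and its reach are both $r$.
- The **stochastic oracle** returns (A.12) with $(\pi,\nu)$ replaced by an unbiased estimate $(\tilde\pi,\tilde\nu)$. We take $\tilde\nu=2e_j$ with probability $\nu_j/2$, and $\tilde\nu=0$ with the remaining probability. For the last two indices in the support of $\pi$ (or its only index), we take $\tilde\pi_i\sim\mathrm{Bernoulli}(\pi_i)$. For all other indices, $k\tilde\pi_i\sim\mathrm{Bernoulli}(k\pi_i)$. The label is $(\tilde\pi,\tilde\nu)$. The reach is the largest rank of a secret with a nonzero coefficient, or $0$ if there is none.

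In both cases, the answer is determined by the query, the label and the secrets whose rank is at most the reach. The number of labels does not depend on $M$ or $d$. Since $\|\pi\|^2\le1/k$ and $\mathbb E\|\tilde\pi\|^2\le3/k$, both oracles have second moment at most
$$G_0^2:=32K+3L/k=O\big(\sqrt N+pQ/k\big).\tag{A.13}$$

The first lemma bounds how far one answer can reach.

**Lemma A.2.** *Let $x\in\mathcal X^{\delta_0}$ and $0\le\sigma\le L$, and suppose that $0<q_{\sigma+1}(y)<\dots<q_L(y)$. Set $m=2$ if $P_j(x)\le2/k$ for some $j$ with $nj\le\sigma$, and set $m=k$ otherwise. Then the selected $r$ and $\pi$ satisfy $r\le\sigma+\min\{m,k\}+1$ and $\pi_i=0$ for $i>\sigma+\min\{m,k\}$.*

*Proof.* Write $m'=\min\{m,k\}$. Consider a saddle point $(\pi,\nu)$ of any truncated game. Since all $P_j(x)\ge0$, the vector $\pi$ minimizes (A.10) over its truncated domain. Let $i^\star$ be the last index in its support, and suppose $i^\star>\sigma$.

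Moving mass from $i^\star$ to an earlier index increases no tail. As the $q_i$ increase strictly after $\sigma$, optimality forces $\pi_i=1/k$ for $\sigma<i<i^\star$. Thus
$$\sum_{i>\sigma}\pi_i>\frac{i^\star-\sigma-1}k.\tag{A.14}$$

We next show that the second term of (A.10) vanishes. Otherwise $i^\star>n$. Since $n>k$, some index $i_0\le n$ has $\pi_{i_0}<1/k$. Moving a small mass $\theta$ from $i^\star$ to $i_0$ lowers every positive tail by $\theta$, and so lowers the second term by $2\theta$. It raises the first term by at most $\theta$, because $q_{i_0}\le1$ and $q_{i^\star}>0$. This contradicts optimality.

Hence $\tau_j(\pi)\le P_j(x)$ for every $j$. The left side of (A.14) is therefore at most $m'/k$, which gives $i^\star\le\sigma+m'$.

It remains to bound $r$. Let $r_0=\sigma+m'+1$, which is at least $k$. We may assume $r_0\le L$. We show that every saddle point $(\pi,\nu)$ of the $r_0$-truncated game is a saddle point of the full game.

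The omitted coordinates of $\nu$ have coefficients $-P_j(x)\le0$, so $\nu$ remains a best response. Against $\nu$, index $i$ has cost
$$\gamma_i=q_i(y)+\sum_{j:\,nj<i}\nu_j .$$
We proved that $\pi_{r_0}=0$, so optimality gives $\gamma_i\le\gamma_{r_0}$ on the support of $\pi$. Since $\gamma_i>\gamma_{r_0}$ for $i>r_0$, the vector $\pi$ also remains a best response. ∎

Fix an algorithm, and stop it if it attempts more than $N'$ LMO calls or $Q'$ subgradient calls. At any moment, let $\sigma$ be the largest reach so far, with $\sigma=0$ initially.

**Lemma A.3.** *If $M$ and then $d$ are large enough, there is an event of probability at least $3/4$, determined by $W$, the secrets and the algorithm's random seed, on which (A.7) holds and the following statements are true at every moment.*

*(a) If $nj\ge\sigma$, the LMO has returned no leaf below $a_j$.*

*(b) If the next accepted query or feasible output is $(x,y)$, then $0<q_{\sigma+1}(y)<\dots<q_L(y)\le1/2$.*

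*(c) If the next accepted query is $(x,y)$ and the LMO has returned at most $K$ leaves below $a_j$, then $P_j(x)\le2/k$.*

*Proof.* For (a) and (b), condition on $W$ and the seed. LMO answers and rejections are then fixed functions of the queries. Fix a list of at most $Q'$ labels, with largest reach $\sigma$. Simulate the algorithm, answering accepted queries according to the list, until it halts or makes an accepted query beyond the list. This simulation depends only on the secrets of rank at most $\sigma$. Condition on these secrets as well.

If $nj\ge\sigma$, each returned leaf lies below $a_j$ with probability at most $1/M$. A final accepted query or feasible output has $\|y\|\le1+\delta_0$. At most $100(1+\delta_0)^2L^3$ of its coordinates therefore exceed $1/(10L^{3/2})$ in absolute value. So for each $i>\sigma$,
$$|\sqrt L\,y_{i,b_i}|\le\frac1{10L}$$
except with probability at most $100(1+\delta_0)^2L^3/M$. These inequalities imply (b).

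Every moment of the actual run is covered by one such simulation. The number of lists is independent of $M$ and $d$. By a union bound, the total failure probability is at most $1/8$ for large $M$.

For (c), fix this $M$ and condition instead on the secrets and the seed. A *script* is a list of at most $N'+Q'$ items, each a leaf, a rejection or a label. There are finitely many scripts, and their number is independent of $d$. When the algorithm is answered according to a script, its next query $x$ depends on $W$ only through the vectors $W\chi_\ell$ for leaves $\ell$ in the script.

Let $S$ be the set of those leaves that lie below $a_j$. Suppose $|S|\le K$, and let $h=h_{a_j,S}$. By (A.8), $h$ is orthogonal to $\chi_\ell$ for every leaf in the script. The Gaussian vector $Wh$ is therefore independent of $x$, and Chebyshev's inequality gives
$$\Pr\Big[\|x''\|\le2\ \text{ and }\ |\langle Wh,x''\rangle|>\frac1{8k}\Big]\le\frac{512k^2K}d .$$
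For large $d$, with probability at least $7/8$, none of these events occurs for any script or any $j$, and (A.7) holds.

On this event, write $x\in\mathcal X^{\delta_0}$ as $(\chi,W\chi)+\Delta$, where $\|\chi\|\le\sqrt2$ and $\|\Delta\|\le\delta_0$. Then $\|x''\|\le2$, and
$$\begin{aligned}\langle h,x'\rangle&=\langle Wh,x''\rangle+\langle h,(I-W^\top W)\chi\rangle+\langle(h,-Wh),\Delta\rangle\\&\le\frac1{8k}+\frac1{8k}+\sqrt{6K}\,\delta_0\le\frac1{2k}.\end{aligned}$$
Thus $P_j(x)\le2/k$. ∎

**Bounding the progress.** Condition on a choice of $W$, secrets and seed in the event of Lemma A.3. By Lemmas A.2 and A.3(b), each call raises $\sigma$ by at most $k+1\le n/4$.

For $1\le j\le K$, define the window $I_j=(nj,\ nj+n/2]$. Call a subgradient query *slow* if, for some $j$, it is made while $\sigma\in I_j$ and at most $K$ leaves below $a_j$ have been returned. By Lemmas A.2 and A.3(c), an accepted slow query has
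$$r\le\sigma+3\le n(j+1),\qquad\pi_i=0\ \text{ for }i>\sigma+2 .$$
The exact oracle therefore raises $\sigma$ by at most $3$. For the stochastic oracle, $\nu$ involves only $a_1,\dots,a_j$, whose ranks are at most $\sigma$. The indices $\sigma+1$ and $\sigma+2$, if they are in the support of $\pi$, are among its last two. Each then appears in $\tilde\pi$ with probability at most $1/k$.

In both cases, a slow query raises $\sigma$ by at most $3p$ in conditional expectation. By Markov's inequality, slow queries raise $\sigma$ by $nK/8$ or more in total with probability at most
$$\frac{24pQ'}{nK}\le\frac18 .$$

Suppose now that $\sigma$ eventually exceeds $L-k$. Then it enters each window at a value at most $nj+n/4$ and later leaves it. The queries made in each window thus raise $\sigma$ by at least $n/4$.

If some query in window $j$ is not slow, more than $K$ leaves below $a_j$ have been returned by then. By Lemma A.3(a), none of them lies below $a_{j+1}$ when $j<K$. These sets of leaves are disjoint for different $j$. Hence at most $N'/K\le K/2$ windows contain a query that is not slow. In the remaining windows, slow queries raise $\sigma$ by at least $nK/8$ in total.

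It follows that $\sigma$ exceeds $L-k$ with conditional probability at most $1/8$.

**Conclusion.** On each instance satisfying (A.7), Markov's inequality shows that the algorithm is stopped with probability at most $1/8$. So with probability at least $3/4-1/8-1/8=1/2$, the event of Lemma A.3 holds and the algorithm finishes with $\sigma\le L-k$. By Lemma A.3(b) and (A.11), its gap is then at least $1/2$.

Gaps are nonnegative, so some fixed instance satisfying (A.7) has expected gap at least $1/4$. After normalizing the diameter and the second moment, (A.13) gives the lower bound
$$\frac1{16G_0}\gtrsim\min\Big\{N^{-1/4},\ \sqrt{\frac k{pQ}}\Big\}.$$
Take the largest $k$ allowed by (A.6), so that $k\asymp1/(\delta N^{1/4})$. If $\delta=0$, take $k=Q$. The choices $p=1/k$ and $p=1$ give the second terms of the two bounds in Theorem 2. If no $k\ge1$ satisfies (A.6), then $\delta N^{1/4}\gtrsim1$, and both of these terms are $O(Q^{-1/2})$.

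It remains to recover the classical term $Q^{-1/2}$ [15] in this model. Let $\mathcal X$ be a point, and let $f=\min_iq_i(y)$ with $L=Q'+1$. The oracle differentiates the first minimizing $q_i$, and its label and reach are $i$. The proof of Lemma A.3(b) applies for every finite $\delta_0$, and it shows that each call raises $\sigma$ by at most one. With probability at least $1/2$, the output is therefore infeasible or satisfies $q_L\le1/2$, while $f(y^\star)=1$. The subgradients have norm at most $\sqrt L$, so the normalized expected gap is $\Omega(Q^{-1/2})$. This oracle is exact, so the bound holds in both models. ∎

### A.6 Proof of Theorem 3

The lower bound is Theorem 2. For the upper bound, let $C\ge1$ be a constant valid for both oracle counts in Theorem 1.

Suppose first that $\delta\ge9\sqrt{2C/Q}$. Set
$$k=\max\{1,\ (2C/N)^{1/4}/\delta\},\qquad\epsilon=k\sqrt{2C/Q},$$
so that $\epsilon\le k\delta/9$. If $\epsilon\le1$, Algorithm 2 makes at most $Q/2$ subgradient calls and at most $Q/2+N/2\le N$ expected LMO calls. If $\epsilon>1$, we return any feasible point, which has gap at most $1$. In either case the expected gap is
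$$O(\epsilon)=O\Big(\frac1{\sqrt Q}+\frac1{\delta N^{1/4}\sqrt Q}\Big).$$
This is the claimed bound, because $\delta\sqrt Q\ge1$.

If $\delta<9\sqrt{2C/Q}$, then $\min\{1,1/(\delta\sqrt Q)\}\gtrsim1$. Proposition 3(i) with $n\asymp\min\{Q,\sqrt N\}$ gives expected gap $O(Q^{-1/2}+N^{-1/4})$, as required. For $N$ below an absolute constant, any feasible point suffices.

The complexity statements follow by setting $Q=N$ in this bound and in Theorem 2, and solving for the common budget. ∎
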